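\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Short proofs of the entropy estimates for empirical interpolation methods and Chebyshev greedy algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Y.~Li's entropy estimates for the generalized empirical interpolation method and the weak Chebyshev greedy algorithm, with the original hypotheses and constants. For the Chebyshev algorithm, testing all iterations with one step size replaces the nonlinear recurrence by a telescoping sum, for any modulus of smoothness. For empirical interpolation in a general Banach space, reducing coefficients modulo a lattice removes the need for Euclidean geometry and improves the constant. The refinement involving the Banach--Mazur distance still uses the volume comparison of Li and Siegel, which we prove in one paragraph.
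\end{abstract}

\noindent\textbf{Key words.} Empirical interpolation, weak greedy algorithm, Chebyshev greedy algorithm, entropy numbers, modulus of smoothness.

\smallskip
\noindent\textbf{MSC codes.} 41A46, 41A65, 65J05

\section{Introduction}
Greedy algorithms build approximation spaces from a compact subset $K$ of a Banach space $X$, one element at a time. The Empirical Interpolation Method (EIM) \cite{BMNP} does so to approximate all of $K$, as required in model reduction. The Chebyshev Greedy Algorithm (CGA) \cite{Temlyakov} does so to approximate one target $f$. Their classical analyses rest on the Kolmogorov widths of $K$ \cite{MMT} and on the smoothness of $X$ \cite{Temlyakov}, respectively.

Li \cite{Li} bounded both errors by the entropy numbers $\varepsilon_n$ of the symmetric convex hull of $K$. In the notation of Sections \ref{secGA}--\ref{secCGA}, the two main theorems of that paper (Theorems 3.2 and 4.1 there) are
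\begin{align}
\sup_{f\in K}\|f-\Pi_{n-1}f\|&\le\gamma_{n-1}(\gamma_1\cdots\gamma_{n-1})^{\frac1n}\,\delta_n(n!V_n)^{\frac1n}\varepsilon_n,\label{LiEIM}\\
\|f-f_n\|&\le2^{1+\frac1s}C_X^{\frac1s}n^{\frac1s-1}(\alpha_1\cdots\alpha_n)^{-\frac1n}\,\delta_n(n!V_n)^{\frac1n}\varepsilon_n\,\|f\|_{\mathcal L_1(K)}.\label{LiCGA}
\end{align}
With John's bound $\delta_n\le\sqrt n$ and Stirling's formula, \eqref{LiEIM} gives the EIM estimate announced in the introduction of \cite{Li}:
\begin{equation}\label{Ligeneral}
\sup_{f\in K}\|f-\Pi_{n-1}f\|\le C(1+\Lambda_{n-1})\Big(\prod_{k=1}^{n-1}(1+\Lambda_k)\Big)^{\frac1n}n\,\varepsilon_n.
\end{equation}
Both theorems depend on a volume lemma of Li and Siegel \cite[Lemmas 2.1 and 3.1]{LiSiegel}. The proof of \eqref{LiCGA} also quotes an orthogonality lemma from \cite{Temlyakov}, solves for a new step size at each iteration, derives a nonlinear recurrence for the power $s/(s-1)$ of the error, and resolves it by an induction lemma from \cite{LiSiegel}. Li and Zhang \cite{LiZhang} recently sharpened \eqref{LiCGA} in $L_p$, $2<p<\infty$, by a longer argument that again quotes the volume lemma.

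In this paper we prove \eqref{LiEIM}--\eqref{Ligeneral} without quoting any of these lemmas. There are three changes.
\begin{enumerate}
\item For the CGA we use the same relative step $\tau$ at all $n$ iterations. The reciprocals of the errors then telescope, and $\tau$ is chosen in the last line. No conjugate exponent, nonlinear recurrence or induction lemma appears, and orthogonality is a special case of the one smoothness inequality that we use.
\item For the EIM we obtain \eqref{Ligeneral}, with the optimal absolute constant $C=2$, by reducing coefficients modulo a lattice. This needs no inner product, orthogonalization, Banach--Mazur distance or theorem of John. It also gives \eqref{LiEIM} whenever $\delta_n=\sqrt n$, and so in $L_\infty$, the original setting of the EIM.
\item To obtain the exact factor $\delta_n(n!V_n)^{1/n}$ in every space, we compare volumes once, directly in the norm of $X$. The idea of this step is that of Li and Siegel. Thus, for \eqref{LiEIM} in spaces with small $\delta_n$, we claim only a shorter form of the known argument, which also accounts for covering balls centered outside the greedy subspace.
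\end{enumerate}

Several other ingredients are borrowed. The view of the EIM as a weak greedy algorithm is from \cite{MMT}. The smoothness inequality is standard since \cite{Temlyakov}, and the direction in which we apply it is the one used in \cite{Li}, and in \cite{SiegelXu} for Hilbert spaces. Summing reciprocals and fixing a step in terms of the number of iterations are familiar devices in optimization. The closest instance that we know is \cite[Lemma 3.5]{LiZhang}, which sums reciprocals under a quadratic smoothness bound, with a step optimized at each iteration. The lattice argument combines Blichfeldt's principle \cite{Blichfeldt} with the triangular separation of linear combinations used in \cite[12.3.2]{Pietsch} and \cite{Ullrich}.

Section \ref{secGA} fixes the notation and the algorithms. Sections \ref{secEIM} and \ref{secCGA} treat the EIM and the CGA, respectively.

\section{Greedy Algorithms}\label{secGA}
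Throughout, $X$ is a real Banach space and $K\subset X$ is a compact set containing a nonzero element. We write $\co(K)$ for the closed convex hull of $K\cup(-K)$ and put
\[
\varepsilon_n:=\inf\{\varepsilon>0:\ 2^n\text{ balls of radius $\varepsilon$ with centers in $X$ cover }\co(K)\}.
\]
Let $V_n$ be the volume of the Euclidean unit ball of $\mathbb R^n$. Let $\delta_n$ be the supremum of the Banach--Mazur distances from the $n$-dimensional subspaces of $X$ to $\ell_2^n$, with $\delta_n=1$ if $\dim X<n$. Each such distance is attained by an isomorphism, so every $n$-dimensional subspace carries a Euclidean norm $|\cdot|$ with
\begin{equation}\label{euclid}
\|y\|\le|y|\le\delta_n\|y\|.
\end{equation}

\subsection{Reduced Basis Greedy Algorithm}
The next two algorithms select $f_1,f_2,\ldots\in K$ and set $X_k=\spn\{f_1,\ldots,f_k\}$, $X_0=\{0\}$. The \emph{weak reduced basis greedy algorithm}, with parameters $\alpha_k\in(0,1]$, requires
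\[
\dist(f_k,X_{k-1})\ge\alpha_k\sup_{f\in K}\dist(f,X_{k-1}).
\]
The \emph{generalized EIM} starts from $\Pi_0=0$ and requires
\begin{equation}\label{EIMrule}
\|f_k-\Pi_{k-1}f_k\|=\max_{f\in K}\|f-\Pi_{k-1}f\|.
\end{equation}
It then takes, from a given family of bounded functionals, an $\ell_k$ maximizing $|\ell(f_k-\Pi_{k-1}f_k)|$. The interpolant $\Pi_kf\in X_k$ is defined by $\ell_i(\Pi_kf)=\ell_i(f)$ for $i\le k$. As in \cite{Li}, the method is assumed to be well defined, so that $\Pi_k$ is a linear projection of $\spn K$ onto $X_k$.

\subsection{Chebyshev Greedy Algorithm}
Given $f\in X$ and $\alpha_k\in(0,1]$, the \emph{weak CGA} starts from $f_0=0$ and $X_0=\{0\}$. At step $k$ it takes a peak functional of the residual, that is, $F_k\in X'$ with $\|F_k\|=1$ and $F_k(f-f_{k-1})=\|f-f_{k-1}\|$. It selects $g_k\in K$ with
\begin{equation}\label{CGArule}
|F_k(g_k)|\ge\alpha_k\sup_{g\in K}|F_k(g)|,
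\end{equation}
and lets $f_k$ be a best approximation to $f$ from $X_k=\spn\{g_1,\ldots,g_k\}$. If $f_k=f$, the algorithm stops and all later iterates equal $f$.

\section{Convergence of the EIM}\label{secEIM}
Let $\Lambda_k=\|\Pi_k\|$ and $\gamma_k=\|I-\Pi_k\|$ be the operator norms on $\spn K$. Then $\gamma_0=1$ and $\gamma_k\le1+\Lambda_k$. Since $\Pi_kf\in X_k$ and $I-\Pi_k$ vanishes on $X_k$,
\begin{equation}\label{lebesgue}
\dist(f,X_k)\le\|f-\Pi_kf\|\le\gamma_k\dist(f,X_k),\qquad f\in K.
\end{equation}

\subsection{Error Bounds with the Banach--Mazur Distance}
We use the following case of the Brunn--Minkowski inequality \cite{Gardner}:
\begin{equation}\label{BM}
\vol(A-A)\ge2^n\vol(A)\qquad\text{for compact }A\subset\mathbb R^n.
\end{equation}
It serves only to keep the exact constant. The trivial bound $\vol(A-A)\ge\vol(A)$ would give Theorems \ref{EIMthm} and \ref{CGAthm} with an extra factor $2$.

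\begin{lemma}\label{volume}
Let $v_1,\ldots,v_n\in K$ and $h_k=\dist(v_k,\spn\{v_1,\ldots,v_{k-1}\})$. Then
\[
(h_1\cdots h_n)^{\frac1n}\le\delta_n(n!V_n)^{\frac1n}\varepsilon_n.
\]
\end{lemma}
\begin{proof}
We may assume that all $h_k>0$. Measure volume in $Y=\spn\{v_1,\ldots,v_n\}$ by a Euclidean norm as in \eqref{euclid}, and let $B=\{y\in Y:\|y\|\le1\}$. The set $S=\co\{v_1,\ldots,v_n\}$ is built by $n$ successive double cones, the $k$th with apexes $\pm v_k$ and height at least $h_k$. Hence $\vol(S)\ge\prod_k(2h_k/k)$. For $\varepsilon>\varepsilon_n$, cover $S$ by $2^n$ closed balls of radius $\varepsilon$ in $X$. Each meets $Y$ in a compact set $A$ with $A-A\subset2\varepsilon B$, so $\vol(A)\le\varepsilon^n\vol(B)$ by \eqref{BM}. Therefore
\begin{equation}\label{compare}
\frac{2^n}{n!}\,h_1\cdots h_n\le\vol(S)\le2^n\varepsilon^n\vol(B).
\end{equation}
Finally, $\vol(B)\le\delta_n^nV_n$ by \eqref{euclid}. Let $\varepsilon\downarrow\varepsilon_n$.
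\end{proof}

\begin{theorem}\label{EIMthm}
For every $n\ge1$, the weak reduced basis greedy algorithm satisfies
\[
\sup_{f\in K}\dist(f,X_{n-1})\le(\alpha_1\cdots\alpha_n)^{-\frac1n}\delta_n(n!V_n)^{\frac1n}\varepsilon_n,
\]
and the generalized EIM satisfies \eqref{LiEIM}.
\end{theorem}
\begin{proof}
Put $\sigma=\sup_{f\in K}\dist(f,X_{n-1})$ and $h_k=\dist(f_k,X_{k-1})$ for $k\le n$. The spaces are nested, so $\sigma\le h_k/\alpha_k$ for the first algorithm. For the EIM, \eqref{EIMrule} and \eqref{lebesgue} give $\sigma\le\|f_k-\Pi_{k-1}f_k\|\le\gamma_{k-1}h_k$, and the left side of \eqref{LiEIM} is at most $\gamma_{n-1}\sigma$. In both cases take the geometric mean over $k$ and apply Lemma \ref{volume}.
\end{proof}

\begin{remark}
In \cite[(3.6)]{LiSiegel} the cover is transported to $\ell_2^n$ by an isomorphism defined only on $Y$. As written, that step treats centers lying in $Y$. The difference set $A-A$ makes the position of the centers irrelevant.
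\end{remark}

\subsection{Error Bounds without Euclidean Geometry}
For \eqref{Ligeneral} we can dispense with both \eqref{euclid} and \eqref{BM}. The next lemma is an independent substitute for Lemma \ref{volume}.

\begin{lemma}\label{lattice}
With $v_k$ and $h_k$ as in Lemma \ref{volume},
\[
(h_1\cdots h_n)^{\frac1n}\le2(n!)^{\frac1n}\varepsilon_n.
\]
\end{lemma}
\begin{proof}
Assume that all $h_k>0$. For $\varepsilon>\varepsilon_n$, cover $\co(K)$ by $2^n$ open balls of radius $\varepsilon$. Their preimages under $c\mapsto\sum_jc_jv_j$ cover the unit ball of $\ell_1^n$, whose volume is $2^n/n!$. If $c\ne c'$ lie in one preimage $A$, and $k$ is the last index at which they differ, then
\[
0<|c_k-c_k'|\,h_k\le\Big\|\sum_j(c_j-c_j')v_j\Big\|<2\varepsilon.
\]
So the map that reduces each $c_k$ modulo $2\varepsilon/h_k$ is injective on $A$. It is a piecewise translation into the box $\prod_k[0,2\varepsilon/h_k)$, whence $\vol(A)\le(2\varepsilon)^n/(h_1\cdots h_n)$. Summing over the $2^n$ preimages gives $h_1\cdots h_n\le n!\,(2\varepsilon)^n$. Let $\varepsilon\downarrow\varepsilon_n$.
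\end{proof}

\begin{corollary}\label{EIMcor}
Theorem \ref{EIMthm} remains true with $2(n!)^{1/n}$ in place of $\delta_n(n!V_n)^{1/n}$. In particular, \eqref{Ligeneral} holds with $C=2$.
\end{corollary}
\begin{proof}
Use Lemma \ref{lattice} in the proof of Theorem \ref{EIMthm}. Then use $n!\le n^n$ and $\gamma_k\le1+\Lambda_k$.
\end{proof}

The constant $C=2$ cannot be lowered, since $\varepsilon_1=\|v\|/2$ for $K=\{v\}$. The cube $[-1,1]^n$ lies in the Euclidean ball of radius $\sqrt n$, so $2\le\sqrt n\,V_n^{1/n}$. Hence Corollary \ref{EIMcor} contains Theorem \ref{EIMthm} whenever $\delta_n=\sqrt n$, for example in $L_\infty(\Omega)$, $C(\overline\Omega)$ and $L_1(\Omega)$ on a bounded domain $\Omega$.

\section{Convergence of the CGA}\label{secCGA}
The modulus of smoothness of $X$ and the variation norm of $f$ are
\begin{align*}
\rho_X(\tau)&=\sup_{\|x\|=\|u\|=1}\frac{\|x+\tau u\|+\|x-\tau u\|}{2}-1,\\
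\|f\|_{\mathcal L_1(K)}&=\inf\Big\{\sum_i|c_i|:\ f=\sum_ic_i\varphi_i,\ \varphi_i\in K\Big\}.
\end{align*}
The space $X$ is uniformly smooth if $\rho_X(\tau)=o(\tau)$ as $\tau\to0^+$. This is implied by the hypothesis of \cite{Li}, namely that for some $s\in(1,2]$ and $C_X>0$,
\begin{equation}\label{power}
\rho_X(\tau)\le C_X\tau^s\qquad\text{for all }\tau>0.
\end{equation}

\subsection{Error Bounds from One Step Size}
\begin{theorem}\label{CGAthm}
Let $X$ be uniformly smooth and $M=\|f\|_{\mathcal L_1(K)}<\infty$. For all $n\ge1$ and $\tau>0$, the weak CGA satisfies
\begin{equation}\label{CGAgeneral}
\|f-f_n\|\le M\,\frac{1+2n\rho_X(\tau)}{n\tau}\,(\alpha_1\cdots\alpha_n)^{-\frac1n}\delta_n(n!V_n)^{\frac1n}\varepsilon_n.
\end{equation}
In particular, \eqref{power} implies \eqref{LiCGA}.
\end{theorem}
\begin{proof}
Put $e_k=\|f-f_k\|$ and $h_k=\dist(g_k,X_{k-1})$. The $e_k$ are nonincreasing, and we may assume $e_n>0$. Fix $1\le k\le n$ and let $x=(f-f_{k-1})/e_{k-1}$. For $j\in\{k-1,k\}$ and a unit vector $u\in X_j$, we have $\|x+\tau u\|\ge1+\tau F_k(u)$. We also have $\|x-\tau u\|\ge e_j/e_{k-1}$, because $e_j=\dist(f,X_j)$. Adding these gives, for every $\tau>0$,
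\begin{equation}\label{smooth}
\tau F_k(u)\le1-\frac{e_j}{e_{k-1}}+2\rho_X(\tau).
\end{equation}

Take $j=k-1$, divide by $\tau$ and let $\tau\to0$. Applied to $\pm u$, this shows that $F_k$ vanishes on $X_{k-1}$. By \eqref{CGArule},
\begin{equation}\label{select}
e_{k-1}=F_k(f)\le M\sup_{g\in K}|F_k(g)|\le M\alpha_k^{-1}|F_k(g_k)|.
\end{equation}
In particular $M>0$ and $h_k>0$.

Now take $j=k$ and $u=\pm(g_k-y)/h_k$, where $y$ is a point of $X_{k-1}$ nearest to $g_k$ and the sign makes $F_k(u)=|F_k(g_k)|/h_k$. Dividing \eqref{smooth} by $e_{k-1}$ and using \eqref{select}, we get
\begin{equation}\label{telescope}
\frac{\tau}{M}\,\frac{\alpha_k}{h_k}\le\frac{e_{k-1}-e_k}{e_{k-1}^2}+\frac{2\rho_X(\tau)}{e_{k-1}}\le\frac1{e_k}-\frac1{e_{k-1}}+\frac{2\rho_X(\tau)}{e_n}.
\end{equation}
Sum over $k$ and apply the arithmetic--geometric mean inequality:
\[
\frac{n\tau}{M}\Big(\frac{\alpha_1\cdots\alpha_n}{h_1\cdots h_n}\Big)^{\frac1n}\le\frac{1+2n\rho_X(\tau)}{e_n}.
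\]
Lemma \ref{volume} with $v_k=g_k$ now gives \eqref{CGAgeneral}. Under \eqref{power}, choose $\tau=(2nC_X)^{-1/s}$. Then $2n\rho_X(\tau)\le1$, so the fraction in \eqref{CGAgeneral} is at most $2/(n\tau)=2^{1+\frac1s}C_X^{\frac1s}n^{\frac1s-1}$. This is \eqref{LiCGA}.
\end{proof}

\subsection{Error Bounds for General Targets}
The same sum yields \cite[Corollary 4.2]{Li}, through the comparison device of \cite{BCDD}. For $\theta\in(0,1)$ let
\[
\mathcal K(t,f)=\inf_{w}\big(\|f-w\|+t\|w\|_{\mathcal L_1(K)}\big),\qquad\|f\|_\theta=\sup_{t>0}t^{-\theta}\mathcal K(t,f).
\]
\begin{corollary}
Assume \eqref{power}, and let $R_n$ be the coefficient of $\|f\|_{\mathcal L_1(K)}$ in \eqref{LiCGA}. For every $f\in X$, the weak CGA satisfies
\[
\|f-f_n\|\le\mathcal K(R_n,f)\le R_n^\theta\|f\|_\theta.
\]
\end{corollary}
\begin{proof}
Fix $w$ with $M:=\|w\|_{\mathcal L_1(K)}<\infty$ and put $a_k=e_k-\|f-w\|$. It suffices to show $a_n\le R_nM$, so assume $a_n>0$. Inequality \eqref{smooth} and the identity $F_k(f)=e_{k-1}$ hold for any target. Hence
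\[
a_{k-1}\le F_k(w)\le M\alpha_k^{-1}|F_k(g_k)|.
\]
Also $1-e_k/e_{k-1}=(a_{k-1}-a_k)/e_{k-1}\le1-a_k/a_{k-1}$. So \eqref{telescope} holds with every $e_i$ replaced by $a_i$, and the rest of the proof of Theorem \ref{CGAthm} gives $a_n\le R_nM$.
\end{proof}

\section{Concluding Remarks}
The two main theorems of \cite{Li} require only Lemma \ref{volume} and the proofs of Theorems \ref{EIMthm} and \ref{CGAthm}. Lemma \ref{lattice} can replace Lemma \ref{volume} in Section \ref{secCGA} as well, giving the factor $2(n!)^{1/n}$. We have not removed Euclidean volume from the case of small $\delta_n$. There it is part of the statement: for the standard basis $K$ of $\ell_2^n$, Theorem \ref{EIMthm} is exactly the volume bound $\varepsilon_n\ge(n!V_n)^{-1/n}$ for the unit ball of $\ell_1^n$.

Keeping the cover in the norm of $X$ has one further benefit. Inequality \eqref{compare} uses only $\|y\|\le|y|$, so the Euclidean unit ball may be taken to be the largest ellipsoid $E\subset B$. Ball \cite{Ball} proved that, among $n$-dimensional subspaces of $L_p$, the ratio $\vol(B)/\vol(E)$ is largest for $\ell_p^n$. For $1\le p\le2$, the unit balls of these sequence spaces satisfy $B_2^n\subset n^{1/p-1/2}B_p^n\subset\sqrt n\,B_1^n$. Hence $\vol(B)\le(2\sqrt n)^n/n!$ in \eqref{compare}. In $L_p$ with $1\le p\le2$, the factor $\delta_n(n!V_n)^{1/n}$ can therefore be replaced by $2\sqrt n$ in Lemma \ref{volume} and its consequences. In particular, the factor $n^{1/p}$ in \cite[Theorem 3.1]{LiSiegel}, whose sharpness for $p<2$ was left open there, is not sharp.

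\end{document}
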